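\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem,float,algorithm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\H}{\mathcal{H}}
\renewcommand{\O}{\mathcal{O}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\VC}{\mathrm{VC}}
\newcommand{\VCU}{\mathrm{VC}_{\U}}
\newcommand{\RS}{\mathrm{RS}_{\U}}
\newcommand{\PS}{\mathrm{PS}_{\U}}
\newcommand{\risk}{\mathrm{R}_{\U}}
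\newcommand{\Lss}{\Lambda^{\mathrm{ss}}}
\newcommand{\eps}{\epsilon}

\title{Persistent Shattering Characterizes Agnostic Robust Learning\\ from Finitely Many Unlabeled Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many labels are needed to learn an adversarially robust predictor with optimal error in the agnostic semi-supervised PAC model, where the unlabeled sample is finite. For every hypothesis class and every adversary, the answer is linear in a new complexity measure, the \emph{persistent shattering dimension}. This measure can be arbitrarily larger than the robust shattering dimension, and arbitrarily smaller than the supervised sample complexity. We also study the size of the unlabeled sample. Up to constant factors, every non-increasing tradeoff between labeled and unlabeled examples occurs, already for VC classes on the real line with interval perturbations. In particular, for some classes of VC dimension $\O(d)$, a learner that knows the marginal needs $\O(1)$ labels, while a learner with any finite number of unlabeled examples needs $\Omega(d)$. This gap disappears whenever the robust loss class has finite VC dimension.
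\end{abstract}

\section{Introduction}
Unlabeled data is one of the most effective tools for training predictors that withstand adversarial examples \cite{carmon,zhai}. Attias, Hanneke and Mansour \cite{AHM} gave a distribution-free explanation. When some hypothesis has zero robust error, they characterized the number of labels that a semi-supervised learner needs, and showed that it can be far smaller than the supervised sample complexity.

In applications the optimal robust error $\eta$ is usually large. For this agnostic case the learner of \cite{AHM} guarantees error $3\eta+\eps$, which is vacuous once $\eta\ge 1/3$. We therefore ask: how many labels are needed for the usual agnostic guarantee $\eta+\eps$, and how does this number depend on the amount of unlabeled data?

We work in the model of \cite{AHM}. There is a class $\H\subseteq\{0,1\}^\X$ and an adversary that may replace $x$ by any point of a set $\U(x)\ni x$. A predictor is \emph{robustly correct} on $(x,y)$ if it equals $y$ on all of $\U(x)$. The learner receives $m_l$ labeled and $m_u$ unlabeled examples. Both numbers are finite and do not depend on the distribution. It is common to idealize a large $m_u$ as knowledge of the marginal distribution. For our question this idealization gives the wrong answer.

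\paragraph{Background.}
Two labeled examples $(x,0)$ and $(x',1)$ \emph{conflict} if $\U(x)\cap\U(x')\ne\emptyset$. No predictor is robustly correct on both. A set of labeled examples is \emph{robustly realizable} if one $h\in\H$ is robustly correct on all of them.

\begin{definition}[$\RS$-dimension \cite{MHS19}]\label{def:rs}
Conflicts $(a_1^0,a_1^1),\dots,(a_k^0,a_k^1)$, where $a_j^y$ has label $y$, are \emph{shattered} if $\{a_1^{\sigma_1},\dots,a_k^{\sigma_k}\}$ is robustly realizable for every $\sigma\in\{0,1\}^k$. The robust shattering dimension $\RS(\H)$ is the supremum of such $k$.
\end{definition}

Allowing only conflicts of the form $((x,0),(x,1))$ gives the dimension $\VCU$, which governs the labels in the realizable case \cite{AHM}. For error $\eta+\eps$, the lower bound in \cite{AHM} is in terms of $\RS$. To our knowledge, the best upper bound for general classes was the supervised sample complexity. We show that the right quantity lies strictly between the two.

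A $k\times n$ array of labeled examples is \emph{row-shattered} if, for every $\sigma\in\{0,1\}^k$, the set obtained by taking from each row $j$ all its entries with label $\sigma_j$ is robustly realizable.

\begin{definition}[$\PS$-dimension]\label{def:ps}
A \emph{$(k,n,\gamma)$-witness} is a finitely supported random $k\times n$ array $W$ of labeled examples such that:
\begin{enumerate}[label=(\alph*),leftmargin=0.8cm]
\item $W$ is row-shattered with probability at least $1-\gamma$;
\item for every position $u$, $W$ can be coupled with a copy $W'$ of itself so that, with probability at least $1-\gamma$, the two arrays agree outside $u$ and the entries $W_u,W'_u$ conflict.
\end{enumerate}
The \emph{persistent shattering dimension} $\PS(\H)$ is the supremum of all $k\ge0$ such that a $(k,n,1/n)$-witness exists for every $n$.
\end{definition}

By (a), the class can choose in each row whether to be correct on the zeros or on the ones. By (b), a learner cannot avoid this choice, because each entry remains ambiguous after all other entries are revealed. The array itself need not contain a conflict: an entry conflicts with an example that \emph{could have} appeared in its place.

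Deleting a row of a witness leaves a witness. Given $k$ shattered conflicts, we get a $(k,n,0)$-witness by filling row $j$ with independent uniform draws from $\{a_j^0,a_j^1\}$. Hence $\VCU\le\RS\le\PS$.

\paragraph{Main contributions.}
\begin{itemize}[leftmargin=0.4cm]
\item In Section~\ref{sec:main} we prove our main result, which holds for every $\H$ and $\U$. For error $\eta+\eps$, $\tilde\O(\PS/\eps^2)$ labels suffice and $\Omega(\PS/\eps)$ are necessary. Both rates in $\eps$ occur. For error $\alpha\eta+\eps$ with any fixed $1<\alpha<6/5$, the labeled sample complexity is $\tilde\Theta(\PS/\eps)$. The hidden logarithms do not involve the dimension.
\item In Section~\ref{sec:unlabeled} we show that every non-increasing tradeoff curve between $m_u$ and $m_l$ occurs, up to constant factors, for a VC class with $\RS=1$. In the realizable case, an unlabeled sample of the supervised size already gives the full benefit \cite{AHM}. In the agnostic case the benefit may begin arbitrarily late, or never.
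\item As a consequence, a finite unlabeled sample can be arbitrarily weaker than knowledge of the marginal, and arbitrarily stronger than no unlabeled data. Moreover, no measure that is determined by finite subclasses characterizes the labeled sample complexity. So a limit such as the one in Definition~\ref{def:ps} is unavoidable.
\item These effects require a failure of uniform convergence. If the robust loss class has VC dimension $L$, then $\tilde\O(\RS/\eps^2)$ labeled and $\tilde\O(L/\eps)$ unlabeled examples suffice.
\end{itemize}

\paragraph{Related work.}
\emph{Adversarially robust learning.}
Montasser, Hanneke and Srebro showed that VC classes are robustly learnable \cite{MHS19}, and characterized supervised learning through the global one-inclusion graph \cite{MHS22}. Supervised bounds linear in $\VC(\H)$ were obtained recently \cite{M26,HS26}. Ashtiani, Pathak and Urner studied semi-supervised robust learning under additional assumptions on the class \cite{APU20} and with tolerance \cite{APU25}. Matchings between conflicting examples are known to determine the optimal robust risk \cite{BCM}. Condition (b) resembles adjacency in the global one-inclusion graph, and the pseudo-cubes of multiclass learning \cite{DS}.

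\emph{Semi-supervised learning.}
Building a short list of predictors from the marginal and choosing among them with labels goes back to Benedek and Itai \cite{BI}. Our lists are one-sided versions of the non-uniform covers of Hopkins et al.\ \cite{HKLM}, whose reduction uses at least as many labels as a supervised realizable learner. In non-robust learning, the value of knowing the marginal has been studied for restricted families of distributions and marginal by marginal \cite{gopfert,GPS,DP}. Our separations concern the worst case over all distributions.

\emph{Techniques.}
The covering lemma of Section~\ref{sec:warm} is in the spirit of the graph container method \cite{KW}, and uses the boosted one-inclusion learner of \cite{AHHM}. The main upper bound adapts the conditioning argument of correlation rounding \cite{BRS} and the idea of a hard-core distribution \cite{Imp}. The tradeoff construction uses the boxes of Popescu and Rohrlich \cite{PR}, together with the device from \cite{MHS19} of giving each hypothesis its own adversarial examples.

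\section{Preliminaries}\label{sec:prelim}
Let $\Z=\X\times\{0,1\}$. For $f:\X\to\{0,1\}$, let $I_f\subseteq\Z$ be the set of examples on which $f$ is robustly correct. The robust risk under a distribution $\D$ on $\Z$ is $\risk(f;\D)=1-\D(I_f)$, and $\eta=\inf_{h\in\H}\risk(h;\D)$. The VC dimension of the robust loss class is that of the set system $\{I_h:h\in\H\}$.

The space $\X$ is arbitrary. We take distributions to be discrete, so that no question of measurability arises. Only Corollary~\ref{cor:known} makes any other use of this. Learners may be randomized and improper, and we do not restrict their running time. Throughout, $0<\eps,\delta\le1/2$ and $1\le\alpha\le2$. In upper bounds, a dimension equal to $0$ is read as $1$.

\begin{definition}[Agnostic semi-supervised robust learning \cite{AHM}]
A pair $(m_l,m_u)$ of nonnegative integers \emph{suffices for $(\alpha,\eps,\delta)$-learning} if there is a learner that, for every $\D$, given $S^l\sim\D^{m_l}$ and $S^u\sim\D_\X^{m_u}$, outputs $f$ with $\risk(f;\D)\le\alpha\eta+\eps$ with probability at least $1-\delta$. The \emph{labeled sample complexity} $\Lss(\alpha,\eps,\delta)$ is the least $m_l$ in such a pair, or $\infty$ if there is none.
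\end{definition}

\paragraph{The conflict graph.}
The conflicts are the edges of a bipartite graph on $\Z$, and each $I_f$ is an independent set. Conversely, for an independent set $J$, let $f_J$ be the indicator of $\bigcup_{(x,1)\in J}\U(x)$. Then $J\subseteq I_{f_J}$. Put $\nu_\D=\D_\X\times\mathrm{Unif}\{0,1\}$. This distribution can be sampled without labels, and $\D\le2\nu_\D$. Therefore
\begin{equation}\label{eq:cover}
\risk(f_J;\D)\le\risk(h;\D)+2\nu_\D(I_h\setminus J)\qquad\text{for every }h.
\end{equation}
So it is enough to find a short list of independent sets, one of which nearly contains $I_h$ for a near-optimal $h$. Labels are then used through the following standard bound.

\begin{lemma}\label{lem:select}
Suppose that a fixed list of $K$ predictors contains one with robust risk at most $\eta+\eps/2$. With $\O\big(\frac{\log(K/\delta)}{\eps(\eps+\alpha-1)}\big)$ labeled examples, the member of least empirical robust risk has robust risk at most $\alpha\eta+\eps$ with probability at least $1-\delta$.
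\end{lemma}
\begin{proof}
Let $p=\eta+\eps/2$, $a=\ln(2K/\delta)/m_l$ and $\lambda=\eps+\alpha-1$. By Bernstein's inequality and a union bound, the risk is at most $p+C(\sqrt{pa}+a)\le p+\lambda p/8+\O(a/\lambda)$. Here $\lambda p/8\le(\alpha-1)\eta+\eps/4$, and the last term is at most $\eps/4$ for the stated $m_l$.
\end{proof}

We also use the weighted K\H{o}nig--Egerv\'ary theorem. Let $R$ be a distribution on the vertices of a finite bipartite graph, and let $J$ be an independent set of maximum mass. Then there are nonnegative edge weights of total $1-R(J)$ whose sum at each vertex $v$ is at most $R(v)$.

\paragraph{Partial concept classes.}
A class $\mathcal C\subseteq\{0,1,\star\}^E$ shatters a set if it realizes every binary pattern on it. Suppose that its VC dimension is at most $r$. Then the one-inclusion predictor \cite{HLW,AHHM} has the following guarantee. For every $c\in\mathcal C$ and every distribution on $\{e:c(e)\neq\star\}$, its expected error after $s$ independent examples labeled by $c$ is at most $r/(s+1)$. We extend it arbitrarily to samples that are not realizable.

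\section{Warm-up: covering under a known distribution}\label{sec:warm}
We begin with the combinatorial tool behind our upper bounds. Consider a finite bipartite graph whose sides are labeled $0$ and $1$. As in Definition~\ref{def:rs}, a family $\mathcal I$ of independent sets \emph{shatters} $k$ edges if every choice of one endpoint from each edge is contained in a member of $\mathcal I$.

\begin{lemma}\label{lem:container}
For $r\ge1$ there is $N(r,\eps)=\exp(\O(r\log^3\frac1\eps))$ with the following property. Let $\mathcal I$ be a family of independent sets that shatters no $r+1$ edges, and let $\nu$ be a measure on the vertices of total mass at most $1$. Then there is a random list $\J$ of $N(r,\eps)$ independent sets such that
\[
\E\min_{J\in\J}\nu(I\setminus J)\le\eps\qquad\text{for every }I\in\mathcal I.
\]
\end{lemma}

Each $I$ defines a partial concept on the edges, which names the endpoint that lies in $I$, if there is one. We guess this concept under a suitable distribution on the edges, and delete the vertices that the guess often rejects. The distribution comes from a convex program whose value falls by a constant factor in each round. After $\O(\log\frac1\eps)$ rounds, a set of small mass meets all remaining edges. (The proofs for this section are in Appendix~\ref{app:warm}.)

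\begin{corollary}\label{cor:known}
A learner that is given $\D_\X$ can $(1,\eps,\delta)$-learn from $\O\big((\RS(\H)\log^3\frac1\eps+\log\frac1\delta)/\eps^2\big)$ labeled examples.
\end{corollary}

It is not enough to apply Lemma~\ref{lem:container} to the empirical distribution of an unlabeled sample. The resulting sets are independent on the sample, but nothing ensures that they extend to new points. The next section identifies what such an extension costs.

\section{Near-optimal labeled sample complexity}\label{sec:main}
Our learner uses lists whose members are reconstructed from a bounded number of unlabeled points. This number may be huge, but it affects only $m_u$. The length of the list, which controls $m_l$, stays as in the warm-up.

\begin{lemma}[List compression]\label{lem:compress}
Let $k\ge2$, suppose that there is no $(k,n,1/n)$-witness, and put $N=N(k-1,\eps)$. There are integers $t,B$ and a map $\rho$, which assigns to each $T\in\Z^t$ a list of $B$ independent sets, with the following property. For every finitely supported distribution $\nu$ on $\Z$, there is a random list $\J_\nu$ of $N$ members of $\bigcup_{T\in\mathrm{supp}(\nu)^t}\rho(T)$ such that
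\[
\E\min_{J\in\J_\nu}\nu(I_h\setminus J)\le11\eps\qquad\text{for every }h\in\H.
\]
Moreover, $t$ and $\log B$ are at most $C^n$, where $C$ depends only on $k$ and $\eps$.
\end{lemma}

\begin{algorithm}[H]
\caption{Semi-supervised robust learning by list compression}\label{alg:main}
\textbf{Input:} Labeled sample $S^l$, unlabeled sample $S^u$, parameters $\eps,\delta$.\\
\textbf{Uses:} The map $\rho$ of Lemma~\ref{lem:compress} with accuracy $\eps/100$.
\begin{enumerate}[leftmargin=0.7cm]
\item Let $\hat\nu$ be the uniform distribution on the multiset $S^u\times\{0,1\}$.
\item Draw $\lceil\log_2(3/\delta)\rceil$ independent copies of $\J_{\hat\nu}$, and let $\J$ be their union.
\item Choose $J\in\J$ that minimizes the empirical robust risk of $f_J$ on $S^l$.
\end{enumerate}
\textbf{Output:} $f_J$.
\end{algorithm}

\paragraph{Algorithm motivation and proof outline.}
The work lies in Lemma~\ref{lem:compress}. Minimax and sampling arguments reduce it to a Bayesian problem, in which $\nu$ and boundedly many hypotheses $h_1,\dots,h_q$ are drawn from a known prior. We reveal points from $\nu$ one at a time, each with the indices of the hypotheses that are correct on it. We would like to apply Lemma~\ref{lem:container} to the posterior mean of $\nu$ and to the sets $F_i$ of points on which $h_i$ is plausibly correct. These sets can shatter many more conflicts than $\H$ does.

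We choose a time at which two quantities have stopped changing. The first is an entropy, and its stability implies that the next few points that fall in $F_i$ are robustly realizable. The second is the cost of a fractional vertex cover of the conflicts, and its stability implies that the conflicts survive the next few observations. If the sets $F_i$ shatter $k$ significant conflicts at this time, then the next $kn$ points, suitably reweighted, form a witness. Otherwise Lemma~\ref{lem:container} applies. (The proofs for this section are in Appendix~\ref{app:main}.)

\begin{theorem}\label{thm:upper}
Let $k\ge2$ and suppose that there is no $(k,n,1/n)$-witness. Then Algorithm~\ref{alg:main} $(\alpha,\eps,\delta)$-learns $\H$ with
\[
m_l=\O\left(\frac{k\log^3\frac1\eps+\log\frac1\delta}{\eps(\eps+\alpha-1)}\right),\qquad m_u\le C^n\log\frac1\delta,
\]
where $C$ depends only on $k$ and $\eps$.
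\end{theorem}

Conversely, a witness forces the learner to see labels from many of its rows, or unlabeled examples from many of its positions.

\begin{theorem}\label{thm:lower}
Let $1\le\alpha<6/5$ and $\Delta=(6-5\alpha)/16$. Let $\eps\le\Delta/4$ and $\delta<\Delta/8$. Suppose that there is a $(k+1,n,\gamma)$-witness with $k\ge1$ and $\gamma\le\Delta/8$. Then every pair that suffices for $(\alpha,\eps,\delta)$-learning satisfies
\[
m_l>\frac{\Delta^2k}{32\eps}\qquad\text{or}\qquad m_u>\frac{\Delta^2kn}{32\eps}.
\]
\end{theorem}

Apply Theorem~\ref{thm:upper} with $k=\max\{\PS,1\}+1$, and let $n\to\infty$ in Theorem~\ref{thm:lower}. This gives the characterization.

\begin{theorem}[Main result]\label{thm:main}
For every $1\le\alpha<6/5$ there is $c_\alpha>0$ such that, for every $\H$, every $\U$ and all $\eps,\delta\le c_\alpha$,
\[
c_\alpha\,\frac{\PS(\H)-1}{\eps}\;\le\;\Lss(\alpha,\eps,\delta)\;\le\;\O\left(\frac{\PS(\H)\log^3\frac1\eps+\log\frac1\delta}{\eps(\eps+\alpha-1)}\right).
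\]
In particular, $\Lss$ is finite if and only if $\PS(\H)$ is finite.
\end{theorem}

Since $\O((\VC(\H)+\log\frac1\delta)/\eps^2)$ labeled examples suffice without unlabeled data \cite{HS26}, the lower bound implies $\PS(\H)=\O(\VC(\H))$.

\paragraph{The rate for $\alpha=1$.}
Neither power of $\eps$ in Theorem~\ref{thm:main} can be improved for all classes. When $\U(x)=\{x\}$, the classical lower bound $\Omega(\VC/\eps^2)$ uses a fixed marginal, so it holds for any $m_u$. At the other end we have the following.

\begin{proposition}\label{prop:rate}
For every $r\geq1$ there are $\H,\U$ with $\RS(\H)=r$ and $\Lss(1,\eps,\delta)=\O(\frac r\eps\log\frac r\delta)$.
\end{proposition}

Thus the bound $\Omega(\RS/\eps^2)$ stated in \cite[Theorem 5.2]{AHM} does not hold for every class. The distributions in its proof sketch do not share a marginal. Theorem~\ref{thm:lower} does not rely on that bound.

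\section{The size of the unlabeled sample}\label{sec:unlabeled}
We first show that under uniform convergence, a small unlabeled sample recovers the bound of Corollary~\ref{cor:known}. Its size is what robust empirical risk minimization uses in the \emph{realizable} case. (The proofs for this section are in Appendix~\ref{app:unlabeled}.)

\begin{theorem}\label{thm:loss}
If the robust loss class has VC dimension $L<\infty$, then $\H$ can be $(\alpha,\eps,\delta)$-learned with
\[
m_l=\O\left(\frac{\RS(\H)\log^3\frac1\eps+\log\frac1\delta}{\eps(\eps+\alpha-1)}\right),\qquad
m_u=\O\left(\frac{L\log\frac1\eps+\log\frac1\delta}{\eps}\right).
\]
Hence, by Theorem~\ref{thm:main}, $\PS(\H)=\O(\RS(\H))$ for such classes.
\end{theorem}

Finite $\VC(\H)$ does not imply finite $L$, and for VC classes the tradeoff is arbitrary.

\begin{theorem}\label{thm:tradeoff}
Let $\X=\mathbb R$ and $\U(x)=[x-1,x+1]$. Let $d\ge2$, and let $g:\{d,d+1,\dots\}\to\{2,\dots,d\}$ be non-increasing. There is a countable class $\H$ with $\VCU(\H)=0$, $\RS(\H)=1$ and $\VC(\H)=\O(d)$ such that, for every $M\ge d$:
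\begin{enumerate}[label=(\roman*),leftmargin=0.8cm]
\item $\H$ can be $(1,\eps,\delta)$-learned with
\[
m_l=\O\left(\frac{g(M)+\log^3\frac1\eps+\log\frac1\delta}{\eps^2}\right),\qquad m_u=\O\left(\frac{M\log\frac1\eps+\log\frac1\delta}{\eps}\right);
\]
\item for $\alpha,\Delta,\eps,\delta$ as in Theorem~\ref{thm:lower}, $\H$ cannot be $(\alpha,\eps,\delta)$-learned with $m_l\le\frac{\Delta^2g(M)}{64\eps}$ and $m_u\le\frac{\Delta^2M}{64\eps}$.
\end{enumerate}
\end{theorem}

Part (ii) already holds for a subclass with $L\le2M$. So $\Omega(L/\eps)$ unlabeled examples are needed, in the worst case, for any label bound that depends only on $\RS,\eps,\delta$.

Call a complexity measure \emph{finitely witnessed} if, for every $\U$, its value on $\H$ is the supremum of its values on the finite subclasses of $\H$. This is a form of the finite character property of \cite{BHMSY}. It holds for $\VC$, $\VCU$, $\RS$ and the dimension of \cite{MHS22}.

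\begin{corollary}\label{cor:sep}
Fix $\alpha=1$ and $\eps=\delta=1/200$.
\begin{enumerate}[leftmargin=0.7cm]
\item For every $d\ge2$, some class with $\VC=\O(d)$ and $\RS=1$ has $\PS\ge d$. It is learnable from $\O(1)$ labels when $\D_\X$ is known, and requires $\Omega(d)$ labels for every finite $m_u$.
\item For every $d\ge2$, some class requires $\Omega(d)$ labels when $m_u=0$, and is learnable from $\O(1)$ labeled and $\O(d)$ unlabeled examples.
\item No finitely witnessed measure is bounded on exactly those families of problems on which $\Lss$ is bounded.
\end{enumerate}
\end{corollary}

\paragraph{Open questions.}
Theorem~\ref{thm:main} covers $\alpha<6/5$, and for $\alpha\ge3$ the labels are governed by $\VCU$ \cite{AHM}. Which measures govern a given class in between? For $\alpha=1$, which classes have rate $1/\eps$?

\appendix

\section{Proofs for Section~\ref{sec:warm}}\label{app:warm}
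We first show that a partial concept can be guessed.

\begin{lemma}\label{lem:guess}
Let $E$ be finite, let $\mathcal C\subseteq\{0,1,\star\}^E$ have VC dimension at most $r$, where $r\ge1$, and let $\lambda$ be a distribution on $E$. For $0<\beta\le1/2$ there is a random $g:E\to\{0,1\}$ such that, for every $c\in\mathcal C$,
\[
\Pr\big(\lambda\{e:c(e)=1-g(e)\}\le\beta\big)\ge\exp\big(-\O(r\log^2\tfrac1\beta)\big).
\]
\end{lemma}
\begin{proof}
Let $s=12r$ and $b=\lceil\log_{4/3}(1/\beta)\rceil$. Train one-inclusion predictors $g_1,\dots,g_b$ on independent samples from $(\lambda\times\mathrm{Unif}\{0,1\})^s$, and let $g$ be their majority vote.

Fix $c$ and let $A=\{e:c(e)\ne\star\}$. We may assume $\lambda(A)>\beta$. For $e\in A$, let $\omega_i(e)$ be the product over $j\le i$ of a factor $2$ if $g_j(e)\neq c(e)$ and $1/2$ otherwise. Let $Z_i=\sum_{e\in A}\lambda(e)\omega_i(e)$, and let $P_i=\lambda\omega_i/Z_i$, a distribution on $A$. Then $P_i\le4^b\lambda/\beta$.

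Condition on $g_1,\dots,g_i$. If the next sample were drawn from $P_i$ and labeled by $c$, then by Markov's inequality $g_{i+1}$ would have $P_i$-error at most $1/6$ with probability at least $1/2$. Comparing the two sampling distributions, this event has actual probability at least $\frac12(\beta/(2\cdot4^b))^s$. It implies $Z_{i+1}\le\frac34Z_i$. So all $b$ rounds succeed with probability $\exp(-\O(r\log^2\frac1\beta))$, and then $Z_b\le\beta$. Finally, $\omega_b(e)\ge1$ whenever $g(e)\ne c(e)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:container}]
Discard the vertices of mass zero. Put $\theta=\eps/8$, $R=\lceil9\ln(1/\theta)\rceil$ and $\beta=\theta^2/(2R)$. For $I\in\mathcal I$, let $c_I(e)$ be the label of the endpoint of $e$ that lies in $I$, or $\star$ if there is none. These partial concepts have VC dimension at most $r$.

For a vertex set $A$, define
\[
\Phi(A)=\min\Big\{\sum_{v\in A}\nu(v)w(v)\;:\;w\ge\theta,\ \ w(a)w(b)\ge1\text{ for every edge }(a,b)\text{ inside }A\Big\}.
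\]
The choice $w\equiv1$ shows that $\Phi(A)\le1$. Let $w$ be a minimizer. In the variables $\ln w$, the objective is convex and the constraints are affine. Hence there are Lagrange multipliers $\lambda_e,\kappa_v\ge0$ with
\[
\nu(v)w(v)=\sum_{e\ni v}\lambda_e+\kappa_v,\qquad\kappa_v=0\text{ unless }w(v)=\theta.
\]
In particular $\kappa_v\le\theta\nu(v)$, so $\Lambda=\sum_e\lambda_e$ satisfies $\Phi(A)-\theta\le2\Lambda\le1$.

Start with $A$ equal to the set of all vertices, and repeat the following while $\Phi(A)>3\theta$. Draw $g$ from Lemma~\ref{lem:guess} for the distribution $\lambda/\Lambda$. Say that $e$ \emph{rejects} its endpoint with label $1-g(e)$. Delete from $A$ the set
\[
K=\Big\{v\in A:\sum_{e\text{ rejects }v}\lambda_e\ge\tfrac14\nu(v)w(v)\Big\}.
\]
When the loop ends, output $J=\{v\in A:w(v)<1\}$, where $w$ is a minimizer for the final $A$. This set is independent, and $\nu(A\setminus J)\le\Phi(A)\le3\theta$.

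\emph{Number of rounds.} Let $m=\sum_{v\in K}\nu(v)w(v)$. Every edge rejects one vertex, so
\[
\tfrac12(\Phi(A)-\theta)\le\Lambda\le m+\tfrac14(\Phi(A)-m).
\]
As $\theta<\Phi(A)/3$, this gives $m\ge\Phi(A)/9$. The restriction of $w$ remains feasible, so $\Phi(A\setminus K)\le\frac89\Phi(A)$. Hence there are at most $R$ rounds, whatever the guesses are.

\emph{Loss.} Fix $I$. If $e$ rejects a vertex of $I$, then $c_I(e)=1-g(e)$. So in a round where the guess succeeds for $c_I$,
\[
\nu(K\cap I)\le\frac1\theta\sum_{v\in K\cap I}\nu(v)w(v)\le\frac{4\beta\Lambda}{\theta}\le\frac\theta R.
\]
All guesses succeed with probability at least $p=\exp(-\O(r\log^3\frac1\eps))$, and then $\nu(I\setminus J)\le4\theta=\eps/2$. Let $\J$ consist of $\lceil\ln(2/\eps)/p\rceil$ independent copies of $J$. They all fail with probability at most $\eps/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:known}]
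Put $\eps'=\eps/14$ and fix $h$ with risk at most $\eta+\eps'$. Choose a finite $V\subseteq\Z$ with $\nu_\D(V)\ge1-\eps'$. Apply Lemma~\ref{lem:container} with accuracy $\eps'$ to $\{I_{h'}\cap V:h'\in\H\}$, and take $\lceil\log_2(2/\delta)\rceil$ independent lists. By Markov's inequality, with probability at least $1-\delta/2$ one of their members satisfies $\nu_\D(I_h\setminus J)\le3\eps'$. Conclude by \eqref{eq:cover} and Lemma~\ref{lem:select}.
\end{proof}

\section{Proofs for Section~\ref{sec:main}}\label{app:main}
We start with the Bayesian form of Lemma~\ref{lem:compress}. Assume that there is no $(k,n,1/n)$-witness, let $N=N(k-1,\eps)$, and fix an integer $q\geq1$. An \emph{instance} is a tuple $(\nu,h_1,\dots,h_q)$, where $\nu$ is a finitely supported distribution on $\Z$ and $h_i\in\H$. The \emph{color} of $z$ is $\{i\in[q]:z\in I_{h_i}\}$. A \emph{colored sample} consists of independent draws from $\nu$ together with their colors.

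\begin{lemma}\label{lem:bayes}
There is $t\le C^n$, with $C$ depending only on $k,q,\eps$, such that the following holds. For every finitely supported prior on instances, there is a rule that maps a colored sample of size $t$ to independent sets $J_1,\dots,J_q$, at most $N$ of them distinct, with
\[
\E\,\frac1q\sum_{i=1}^q\nu(I_{h_i}\setminus J_i)\le5\eps.
\]
\end{lemma}

\begin{proof}
Define
\[
s=kn,\qquad\theta=\frac{\eps}{4^{q+1}},\qquad\zeta=\frac12\Big(\frac\theta2\Big)^s,\qquad\kappa_0=\frac{\eps^{s+1}\zeta}{sn},\qquad\kappa=\Big(\frac{\zeta}{sn}\Big)^2,
\]
and let $t=s\lceil q/\kappa_0\rceil+s\lceil2\cdot4^q/(\eps\kappa)\rceil$.

Let $V$ be the union of the supports of the instances in the prior, a finite set. Draw an instance, and then an infinite colored sample $(z_1,\chi_1),(z_2,\chi_2),\dots$. This sequence is exchangeable. Let $T_m$ be its first $m$ terms and let $P_m=\E[\nu\mid T_m]$. Then $P_m$ is the conditional law of $z_{m+1}$, and $(P_m)$ is a martingale. We write $P(w)$ for the mean of a function $w$ under $P$.

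\medskip\noindent\textbf{Step 1: plausible sets are locally realizable.}
Let $e_m=H(\chi_{m+1}\mid z_{m+1},T_m)$, the conditional entropy in nats. By exchangeability, $e_m$ is non-increasing, and it lies in $[0,q]$. So there is $t_0\le s\lceil q/\kappa_0\rceil$ with $e_{t_0}-e_{t_0+s}\le\kappa_0$.

Let $Q(\cdot\mid z)$ be the law of $\chi_{t_0+1}$ given $T_{t_0}$ and $z_{t_0+1}=z$, chosen arbitrarily if $P_{t_0}(z)=0$. Define the \emph{type} of $z\in V$ and the \emph{plausible sets} by
\[
\tau(z)=\{i:Q(i\in\chi\mid z)\ge\eps\},\qquad F_i=\{z\in V:i\in\tau(z)\}.
\]
They depend only on $T_{t_0}$. For every $i$,
\begin{equation}\label{eq:plausible}
\E\,\nu(I_{h_i}\setminus F_i)=\Pr\big(i\in\chi_{t_0+1},\ i\notin\tau(z_{t_0+1})\big)\le\eps.
\end{equation}
Call a tuple of $s$ points \emph{bad} if, for some $i$, the set of its points that lie in $F_i$ is not robustly realizable. We claim that
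\begin{equation}\label{eq:bad}
\Pr\big((z_{m+1},\dots,z_{m+s})\text{ is bad}\big)\le\eps\zeta/n\qquad\text{for every }m\ge t_0.
\end{equation}
By exchangeability it suffices to treat $m=t_0$. Given $T_{t_0}$ and these $s$ points, let $P^*$ be the joint law of their colors, and let $Q^*$ be the product of the laws $Q(\cdot\mid z_{t_0+v})$, $v\in[s]$. The expected cross-entropy of $P^*$ relative to $Q^*$ is $se_{t_0}$. The expected entropy of $P^*$ is at least $se_{t_0+s-1}$: apply the chain rule, and condition each color on all the other colors. Therefore $\E\,\mathrm{KL}(P^*\|Q^*)\le s\kappa_0$.

Suppose that the tuple is bad because of $i$. Consider the event that each of its points in $F_i$ has $i$ in its color. This event has $P^*$-probability zero, since on it $h_i$ is robustly correct on those points. Its $Q^*$-probability is at least $\eps^s$. Thus $\mathrm{KL}(P^*\|Q^*)\ge-\ln(1-\eps^s)\ge\eps^s$, and Markov's inequality gives \eqref{eq:bad}.

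\medskip\noindent\textbf{Step 2: a time at which the conflicts are stable.}
For a pair $p=(\tau^0,\tau^1)$ of subsets of $[q]$, let $E_p$ be the set of conflicts $(a^0,a^1)$ in $V$ with $\tau(a^0)=\tau^0$ and $\tau(a^1)=\tau^1$. For a distribution $P$ on $V$, put
\[
\Psi_p(P)=\min\big\{P(w^2)\;:\;w\in[0,1]^V,\ \ w(a^0)+w(a^1)\ge1\text{ for all }(a^0,a^1)\in E_p\big\}.
\]
This is a concave function of $P$ with values in $[0,1]$. The function $\phi(x)=3x-x^2$ is increasing and concave on $[0,1]$. Hence both $\Psi_p(P_m)$ and $\phi(\Psi_p(P_m))$ are supermartingales for $m\ge t_0$.

The sum $G_m=\sum_p\phi(\Psi_p(P_m))$ lies in $[0,2\cdot4^q]$. So there is a deterministic $t_1\in[t_0,t]$ with $\E[G_{t_1}-G_{t_1+s}]\le\eps\kappa$. Write $T=T_{t_1}$, and let $\E_T,\Pr_T$ denote conditioning on $T$. Call $T$ \emph{good} if
\[
\E_T[G_{t_1}-G_{t_1+s}]\le\kappa\qquad\text{and}\qquad\Pr_T\big((z_{t_1+1},\dots,z_{t_1+s})\text{ is bad}\big)\le\zeta/n.
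\]
Both left-hand sides are nonnegative. By Markov's inequality, $T$ is good with probability at least $1-2\eps$.

Fix a good $T$. Let $\psi_p=\Psi_p(P_{t_1})$, and let $w_p$ be a minimizer that vanishes outside the endpoints of $E_p$. Let $0\le v\le s$ and $Y=\Psi_p(P_{t_1+v})$. The supermartingale properties give $\E_TY\le\psi_p$ and $\E_T[\phi(\psi_p)-\phi(Y)]\le\kappa$. Since $\phi(\psi_p)-\phi(Y)=(3-2\psi_p)(\psi_p-Y)+(Y-\psi_p)^2$, we obtain
\begin{equation}\label{eq:stable}
\psi_p-\E_TY\le\kappa,\qquad\E_T(Y-\psi_p)^2\le\kappa.
\end{equation}
Call $p$ \emph{heavy} if $\psi_p\ge\theta$.

\medskip\noindent\textbf{Step 3: heavy pairs are not shattered.}
We claim that there are no heavy pairs $p_j=(\tau_j^0,\tau_j^1)$, $j\in[k]$, distinct or not, such that $\bigcap_j\tau_j^{\sigma_j}\ne\emptyset$ for every $\sigma\in\{0,1\}^k$.

Suppose that there are. Arrange $z_{t_1+1},\dots,z_{t_1+s}$ in a $k\times n$ array, write $z_u$ for the entry in position $u$, and put $w_u=w_{p_j}$ when $u$ is in row $j$. Let $W$ have the conditional law of this array given $T$, reweighted by
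\[
\frac1M\prod_uw_u(z_u),\qquad\text{where }M=\E_T\prod_uw_u(z_u).
\]
We show that $W$ is a $(k,n,1/n)$-witness, which is a contradiction.

\emph{The normalizer.} Let $M_v$ be the conditional mean of the product of the first $v$ weights, so that $M_0=1$ and $M_s=M$. Given $T_{t_1+v-1}$, the mean of the $v$-th weight is $P_{t_1+v-1}(w_p)\ge\Psi_p(P_{t_1+v-1})$ for a heavy $p$. By \eqref{eq:stable}, this is at least $\theta/2$ except with probability $4\kappa/\theta^2$. All weights lie in $[0,1]$, so $M_v\ge\frac\theta2(M_{v-1}-4\kappa/\theta^2)$. It follows that
\[
M\ge(\theta/2)^s-2s\kappa/\theta\ge\zeta.
\]

\emph{Condition (a).} The array $W$ is bad with probability at most $(\zeta/n)/M\le1/n$. Suppose that it is not bad. Given $\sigma$, choose $i\in\bigcap_j\tau_j^{\sigma_j}$. An entry of row $j$ with label $\sigma_j$ has positive weight, so it is an endpoint of $E_{p_j}$ and has type $\tau_j^{\sigma_j}$. Hence it lies in $F_i$. All these entries together are therefore robustly realizable, and $W$ is row-shattered.

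\emph{Condition (b).} Fix a position $u$, with pair $p$ and weight $w=w_p$. Let $R$ be the law of $W_u$ given the other entries. Let $J\subseteq V$ be an independent set that maximizes $R(J)$. Thus $J$ is a function of the other entries, and we set $J=\emptyset$ on values that they never take.

Take the edge weights given by the K\H{o}nig--Egerv\'ary theorem. Place the weight of each conflict on both of its orderings, and place the remaining mass of each vertex on the diagonal. This couples $R$ with itself so that the two draws conflict with probability $2(1-R(J))$. It remains to show that $\E[2R(J)-1]\le1/n$.

We return to the sequence before reweighting. Let $P'$ be the law of $z_u$ given $T$ and the other $s-1$ points of the array with their colors. By exchangeability, given $T$, the random measure $P'$ is distributed as $P_{t_1+s-1}$. Let $a=P'\big(w\cdot(2\I_J-1)\big)$ and $a_+=\max\{a,0\}$. By the definition of $W$,
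\begin{equation}\label{eq:adv}
\E[2R(J)-1]=\frac1M\,\E_T\Big[a\prod_{u'\ne u}w_{u'}(z_{u'})\Big]\le\frac{\E_Ta_+}{\zeta}.
\end{equation}
Let $w'=\max\{w-a_+,0\}$ on $J$, and $w'=\min\{w+a_+,1\}$ outside $J$. A conflict has at most one endpoint in $J$, so $w'$ is feasible for $\Psi_p$. Therefore
\[
\Psi_p(P')\le P'(w'^2)\le P'(w^2)-2a_+a+a_+^2=P'(w^2)-a_+^2.
\]
Since $\E_TP'(w^2)=\psi_p$, inequality \eqref{eq:stable} gives $\E_Ta_+^2\le\kappa$. So \eqref{eq:adv} is at most $\sqrt\kappa/\zeta\le1/n$. This proves the claim.

\medskip\noindent\textbf{Step 4: the rule.}
For each pair $p$ that is not heavy, remove from $V$ the set $\{w_p\ge1/2\}$. This set meets every conflict in $E_p$, and its $P_{t_1}$-mass is at most $4\theta$. The remaining set $V'$ has mass at least $1-4^q\cdot4\theta=1-\eps$, and every conflict inside $V'$ belongs to a heavy pair.

Each $F_i\cap V'$ is independent. Otherwise some heavy pair would have $i\in\tau^0\cap\tau^1$, and $k$ copies of it would contradict Step~3. By Step~3 again, the sets $F_i\cap V'$ shatter no $k$ conflicts. Lemma~\ref{lem:container} now gives a list of $N$ independent sets, with members $J_1,\dots,J_q$ such that
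\[
\frac1q\sum_iP_{t_1}\big((F_i\cap V')\setminus J_i\big)\le\eps.
\]
If $T$ is not good, let every $J_i$ be empty. Both $F_i$ and $J_i$ are functions of $T$, so $\E\,\nu(F_i\setminus J_i)=\E\,P_{t_1}(F_i\setminus J_i)$. The average of these quantities over $i$ is at most $2\eps+\eps+\eps$. Adding \eqref{eq:plausible} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compress}]
Take $q=\lceil(2N/\eps)^2\rceil$, and take $t$ from Lemma~\ref{lem:bayes}.

\emph{Removing the prior.} Fix a finite set of instances, and let $V$ be the union of their supports. View a rule as mapping a colored sample $T$ to an assignment $a:[q]\to[N]$ and independent sets $J^1,\dots,J^N\subseteq V$, with $J_i=J^{a(i)}$. There are finitely many rules. By Lemma~\ref{lem:bayes} and the minimax theorem, some random rule has expected loss at most $5\eps$ on each of these instances.

Let $\bar J^\ell(T,a)$ be the set of points that belong to $J^\ell$ with probability greater than $1/2$, when the random rule is run on $T$ and conditioned to produce $a$. (Let it be empty if $a$ is never produced.) This set is independent, since two conflicting points never belong to $J^\ell$ together. Replacing $J^\ell$ by $\bar J^\ell(T,a)$ at most doubles the expected loss. So for each of our instances there are $a$ and $T$, with all points of $T$ in $\mathrm{supp}(\nu)$, such that
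\begin{equation}\label{eq:table}
\frac1q\sum_{i=1}^q\min_{\ell\in[N]}\nu\big(I_{h_i}\setminus\bar J^\ell(T,a)\big)\le10\eps.
\end{equation}
Now consider all tables that assign an independent subset of $\Z$ to each triple $(T,a,\ell)$ with $T\in(\Z\times2^{[q]})^t$. They form a closed subset of a product of two-point spaces, which is compact. For a single instance, the existence of $a$ and $T$ as in \eqref{eq:table} depends on finitely many coordinates, so it is a closed condition. We have shown that any finitely many of these conditions can be met. Hence one table meets all of them.

Let $\rho(z_1,\dots,z_t)$ list the entries of this table over all colorings of $z_1,\dots,z_t$, all $a$ and all $\ell$. Its length is $B=2^{qt}N^{q+1}$.

\emph{From $q$ hypotheses to all of $\H$.} Fix $\nu$ and a finitely supported distribution $\pi$ on $\H$, and draw $h_1,\dots,h_q$ independently from $\pi$. The functions $h\mapsto\nu(I_h\setminus J)$, for $J\subseteq\Z$, have Rademacher complexity at most
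\[
\sum_z\nu(z)\,\E\Big|\frac1q\sum_i\xi_i\,\I[z\in I_{h_i}]\Big|\le\frac1{\sqrt q},
\]
where the $\xi_i$ are independent uniform signs. By the identity $2\min\{x,y\}=x+y-|x-y|$ and the contraction lemma, minima of $N$ such functions have Rademacher complexity at most $N/\sqrt q$. By symmetrization, there is a choice of $h_1,\dots,h_q$ for which the $\pi$-mean of every such minimum exceeds its empirical mean by at most $2N/\sqrt q\le\eps$.

Apply \eqref{eq:table} to this choice. We get a list $\J$ of $N$ members of $\bigcup_{T\in\mathrm{supp}(\nu)^t}\rho(T)$ with $\E_{h\sim\pi}\min_{J\in\J}\nu(I_h\setminus J)\le11\eps$. There are finitely many such lists, and finitely many traces of the sets $I_h$ on $\mathrm{supp}(\nu)$. A second application of the minimax theorem gives $\J_\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\eps'=\eps/100$ and fix $h$ with risk at most $\eta+\eps'$. By Lemma~\ref{lem:compress} and Markov's inequality, with probability at least $1-\delta/3$ some $J\in\J$ has $\hat\nu(I_h\setminus J)\le22\eps'$.

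Each member of $\J$ is specified by $t$ indices into $S^u$, $t$ labels, and an index in $[B]$. For a fixed specification, $J$ does not depend on the other unlabeled points. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/3$ all specifications satisfy
\[
\nu_\D(I_h\setminus J)\le\hat\nu(I_h\setminus J)+\frac t{m_u}+\sqrt{\frac{\ln(3(2m_u)^tB/\delta)}{2(m_u-t)}}.
\]
The last two terms sum to at most $\eps'$ for some $m_u=\O((t\log\frac t\eps+\log\frac B\delta)/\eps^2)$. By \eqref{eq:cover}, some $J\in\J$ then has $\risk(f_J;\D)\le\eta+47\eps'\le\eta+\eps/2$. Since $\log|\J|=\O(k\log^3\frac1\eps+\log\frac1\delta)$, Lemma~\ref{lem:select} with confidence parameter $\delta/3$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that both inequalities fail, and put $p=4\eps/\Delta\le1$. Draw the witness $W$, and let $W_*$ be the first entry of row $k+1$. Independently of $W$, draw independent bits $\sigma_1,\dots,\sigma_k$ with $\Pr(\sigma_j=1)=1/4$.

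Define a distribution $\D_{W,\sigma}$ as follows. With probability $1-p$, output $W_*$. Otherwise pick a uniform position $u=(j,i)\in[k]\times[n]$ and write $W_u=(x,y)$.
\begin{itemize}[leftmargin=0.7cm]
\item If $y=0$, output $(x,\sigma_j)$.
\item If $y=1$, output $(x,1)$ or $W_*$, each with probability $1/2$.
\end{itemize}
The unlabeled part of the output does not depend on $\sigma$.

Let $f$ be the learner's output. For each position $u$ as above, define
\[
A_u=\begin{cases}\I[(x,\sigma_j)\notin I_f],&y=0,\\[2pt]\frac12\I[(x,1)\notin I_f],&y=1,\end{cases}
\qquad
O_u=\begin{cases}\I[\sigma_j=1],&y=0,\\[2pt]\frac12\I[\sigma_j=0],&y=1.\end{cases}
\]
Let $A$ and $O$ be their averages over $u$. Then $\risk(f;\D_{W,\sigma})\ge pA$. If $W$ is row-shattered, extend $\sigma$ by the label of $W_*$. The corresponding hypothesis shows that $\eta\le pO$.

Fix $u=(j,i)$. Consider the event that no labeled example picks row $j$ and no unlabeled example picks position $u$. It depends only on the sampling coins, and it fails with probability at most $pm_l/k+pm_u/(kn)\le\Delta/4$. On this event, $f$ is determined by the coins, the entries other than $W_u$, and the bits other than $\sigma_j$.

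Couple $W$ with $W'$ as in condition (b). Run both experiments with the same $\sigma$ and the same coins, including those of the learner. Suppose that the event above holds and that the coupling succeeds. Then both runs give the same $f$, whatever $\sigma_j$ is. One of $W_u,W'_u$ has label $0$, the other has label $1$, and they have a common perturbation $x^*$. Average over $\sigma_j$:
\begin{itemize}[leftmargin=0.7cm]
\item if $f(x^*)=0$, the two values of $A_u$ have mean sum at least $\frac14+\frac12=\frac34$;
\item if $f(x^*)=1$, they have mean sum at least $\Pr(\sigma_j=0)=\frac34$.
\end{itemize}
Hence $\E A_u\ge\frac38(1-\Delta/4-\gamma)$. The two values of $O_u$ have mean sum $\frac14+\frac38$ when the coupling succeeds, and at most $\frac34$ otherwise. Hence $\E O_u\le\frac{5+\gamma}{16}$. It follows that
\[
\E[A-\alpha O]\ge\frac{6-5\alpha}{16}-\frac\Delta4-\gamma\ge\frac\Delta2.
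\]
Since $A-\alpha O\le1$, it exceeds $\Delta/4$ with probability at least $\Delta/4$. With probability at least $\Delta/8$, this happens and $W$ is row-shattered. In that case $\risk(f;\D_{W,\sigma})-\alpha\eta>p\Delta/4=\eps$. So the learner fails with probability at least $\Delta/8>\delta$ for some fixed $(W,\sigma)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
We use a finite version of the class that separates $\VCU$ from $\RS$ in \cite{MHS19}. Let $\X$ consist of $r$ triples $\{a_j,b_j,c_j\}$, with $\U(a_j)=\{a_j,c_j\}$, $\U(b_j)=\{b_j,c_j\}$ and $\U(c_j)=\{a_j,b_j,c_j\}$. Let $\H$ contain all $h$ with $h(a_j)=0$ and $h(b_j)=1$ for every $j$. In triple $j$, a hypothesis is robustly correct on exactly one example, which is $(a_j,0)$ or $(b_j,1)$. All choices occur, so $\RS(\H)=r$.

Fix $j$. Let $s=\D(a_j,1)$, $s'=\D(b_j,0)$ and $v=\D_\X(a_j)-\D_\X(b_j)$. On this triple, the best hypothesis is correct on mass $\max\{\D_\X(a_j)-s,\ \D_\X(b_j)-s'\}$. The constant $0$ is correct on mass at least $\D_\X(a_j)-s+s'$, so its excess error is at most $\max\{0,s-2s'-v\}$. Similarly, the constant $1$ has excess error at most $\max\{0,v+s'-2s\}$.

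Estimate $s,s'$ from $S^l$ and $v$ from $S^u$. Predict $0$ on the whole triple if $\frac32(\hat s-\hat s')\le\hat v$, and predict $1$ otherwise. By Bernstein's inequality, with probability at least $1-\delta/2$ all triples have $|\hat s-s|\le s/3+e$ and $|\hat s'-s'|\le s'/3+e$, where $e=\O(\log(r/\delta)/m_l)$. Then
\[
s-2s'-3e\le\tfrac32(\hat s-\hat s')\le2s-s'+3e.
\]
So the excess error on the triple is at most $3e+|v-\hat v|$ in both cases. For $m_u=\O((r+\log\frac1\delta)/\eps^2)$, the terms $|v-\hat v|$ sum to at most $\eps/2$ with probability at least $1-\delta/2$. Finally, $3re\le\eps/2$ for $m_l=\O(\frac r\eps\log\frac r\delta)$.
\end{proof}

\section{Proofs for Section~\ref{sec:unlabeled}}\label{app:unlabeled}
\begin{proof}[Proof of Theorem~\ref{thm:loss}]
Attach random labels to the unlabeled examples, to get a sample from $\nu=\nu_\D$. Fix $h^*$ with risk at most $\eta+\eps$, and let $N=N(\max\{\RS(\H),1\},\eps)$.

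\emph{A finite subclass.} Take $\O((L\log\frac1\eps+\log\frac1\delta)/\eps)$ of the points. Let $\F\subseteq\H$ contain one hypothesis for each trace of the sets $I_h$ on them. By Sauer's lemma, $\ln|\F|=\O(L\log\frac1\eps+\log\frac1\delta)$. The sets $I_{h^*}\setminus I_h$ have VC dimension at most $L$. By the $\eps$-net theorem, with probability at least $1-\delta$ the representative $h'$ of $h^*$ satisfies $\nu(I_{h^*}\setminus I_{h'})\le\eps$. From now on we condition on $\F$ and $h'$.

\emph{A finite game.} Put two examples in the same group if they have the same label and belong to the same sets $I_h$, $h\in\F$. There are finitely many groups. Join two groups if they contain conflicting examples. In this graph each $I_h$, $h\in\F$, is independent. At most $\RS(\H)$ edges are shattered, because an edge can be replaced by any conflict that defines it. Also, an independent set of groups is an independent subset of $\Z$.

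A \emph{plan} assigns to each $h\in\F$ an independent set of groups $J_h$, using at most $N$ distinct sets. Fix a distribution $\pi$ on $\F$, and let the cost of a plan at $z$ be $\pi\{h:z\in I_h\setminus J_h\}$. Against any distribution of $z$, Lemma~\ref{lem:container} provides a plan with expected cost at most $\eps$. By the minimax theorem, there is a random plan, depending only on $\pi$, whose expected cost is at most $\eps$ at \emph{every} $z$.

\emph{Multiplicative weights.} Take $m=\lceil(\ln|\F|+2\ln\frac1\delta)/\eps\rceil$ fresh points $z_1,\dots,z_m$. In round $i$, draw a plan $J^i$ for the distribution $\pi_i(h)\propto2^{M_{i-1}(h)}$, where $M_i(h)$ counts the rounds $j\le i$ with $z_j\in I_h\setminus J^j_h$. Let $p_i=\nu(I_{h'}\setminus J^i_{h'})$. Conditioning round by round gives
\[
\E\sum_{h\in\F}2^{M_m(h)}\le|\F|(1+\eps)^m,\qquad\E\Big[2^{-M_m(h')}\exp\Big(\frac12\sum_ip_i\Big)\Big]\le1.
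\]
Apply Markov's inequality to both. With probability at least $1-2\delta$,
\[
\frac12\sum_ip_i\le M_m(h')\ln2+\ln\frac1\delta\le\eps m+\ln|\F|+2\ln\frac1\delta\le2\eps m.
\]
Then at least half of the rounds have $p_i\le8\eps$.

Pick $\lceil\log_2(1/\delta)\rceil$ rounds at random, and list all the sets that their plans use. The list has at most $N\lceil\log_2(1/\delta)\rceil$ members. With probability at least $1-4\delta$ overall, one of them has $\nu(I_{h^*}\setminus J)\le9\eps$, and hence $\risk(f_J;\D)\le\eta+19\eps$. Rescale $\eps$ and $\delta$, and apply Lemma~\ref{lem:select}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
\emph{The class.} For each $M\ge d$ we build a \emph{component} with $k=g(M)$ rows and $n=\lceil M/k\rceil$ columns. It has between $M$ and $2M$ positions. Give every position of every component its own \emph{cell} $[4c,4c+4)$, $c\in\mathbb N$.

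A \emph{world} $\omega$ of a component consists of a bit $y_u$ for each position $u$, and a bit $b_{uv}$ for each ordered pair of distinct positions, subject to
\begin{equation}\label{eq:box}
b_{uv}\oplus b_{vu}=y_uy_v.
\end{equation}
Write $b_u=(b_{uv})_{v\ne u}$. For each possible value $(y,b)$ of $(y_u,b_u)$, choose a distinct point $x(u,y,b)$ within distance $1/2$ of the center of the cell of $u$. The array of $\omega$ has entries $W_u(\omega)=(x(u,y_u,b_u),y_u)$.

For $\sigma\in\{0,1\}^k$, the \emph{base function} $f_\sigma$ equals $\sigma_j$ on the cells of row $j$ of this component, and equals $0$ elsewhere. Let $S_{\omega,\sigma}$ consist, for each $j$, of the entries of row $j$ of $W(\omega)$ that have label $\sigma_j$. Call the intervals $\U(x)$, for $(x,y)\in S_{\omega,\sigma}$, \emph{protected}. Assign distinct cosets of $\mathbb Q$ in $\mathbb R$ to the pairs $(\omega,\sigma)$ of all components. Obtain $h_{\omega,\sigma}$ from $f_\sigma$ by flipping its value at the points of the coset that lie outside the protected intervals. Let $\H$ consist of all the $h_{\omega,\sigma}$.

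The protected intervals lie in the interiors of different cells. Any other closed interval of length $2$ contains an open interval that avoids them and on which $f_\sigma$ is constant. There $h_{\omega,\sigma}$ takes both values. Therefore
\begin{equation}\label{eq:exact}
I_{h_{\omega,\sigma}}=S_{\omega,\sigma}\subseteq I_{f_\sigma}.
\end{equation}

\emph{Its dimensions.} A set of $m$ reals meets the cosets of at most $m$ hypotheses. On this set all other hypotheses agree with base functions, which give at most $1+m2^d$ patterns. So a shattered set has $2^m\le m+1+m2^d$, and $\VC(\H)=\O(d)$. By \eqref{eq:exact}, no point is robustly classified with both labels, so $\VCU(\H)=0$.

By \eqref{eq:exact}, a shattered conflict consists of two array entries at one position, and a single such conflict is shattered. Suppose that two conflicts are shattered. Each $I_h$ lies in one component and has at most one example per position. So the conflicts are at distinct positions $u,v$ of the same component. For $y\in\{0,1\}$, let $\beta_y$ be the bit $b_{uv}$ of the example with label $y$ at $u$, and let $\beta'_y$ be the bit $b_{vu}$ of the example with label $y$ at $v$. Shattering and \eqref{eq:box} give $\beta_y\oplus\beta'_{y'}=yy'$ for all four pairs $(y,y')$. Adding the four equations modulo $2$ gives $0=1$. Hence $\RS(\H)=1$.

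\emph{Proof of (ii).} Let $\omega$ be a uniformly random world of component $M$. By \eqref{eq:exact}, $W(\omega)$ is row-shattered. For a position $u$, flip $y_u$ and replace each $b_{uv}$ by $b_{uv}\oplus y_v$. This map preserves \eqref{eq:box} and is an involution, so it preserves the uniform distribution. It changes only the entry at $u$. The old and new entries conflict, since both perturbation sets contain the center of the cell. So $W(\omega)$ is a $(k,n,0)$-witness. Apply Theorem~\ref{thm:lower}, using $k-1\ge g(M)/2$ and $(k-1)n\ge M/2$.

\emph{Proof of (i).} Split $\H$ into $\H_{\le M}$ and $\H_{>M}$ according to the component. For $h\in\H_{\le M}$ we have $|I_h|\le2M$, so this subclass has $L\le2M$. It also has $\RS\le1$. Theorem~\ref{thm:loss} learns it within the stated sample sizes.

By \eqref{eq:exact}, to compete with $\H_{>M}$ it suffices to compete with the base functions of its components. Each of these components has at most $g(M)$ rows, and each $\U(x)$ meets at most two cells. So these base functions have at most $1+2m2^{g(M)}$ robust loss patterns on $m$ examples, and their robust loss class has VC dimension $\O(g(M))$. Robust empirical risk minimization over them needs $\O((g(M)+\log\frac1\delta)/\eps^2)$ labels. Choose between the two resulting predictors by Lemma~\ref{lem:select}.
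\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sep}]
For part 1, take $g\equiv d$. Component $M=dn$ gives a $(d,n,0)$-witness, so $\PS\ge d$. The two label bounds follow from Corollary~\ref{cor:known}, and from Theorem~\ref{thm:tradeoff}(ii) with $M$ large.

For part 2, take $g(d)=d$ and $g(M)=2$ for $M>d$. Apply Theorem~\ref{thm:tradeoff}(ii) with $M=d$, and Theorem~\ref{thm:tradeoff}(i) with $M=d+1$.

For part 3, consider the classes of part 1 for all $d$. By Theorem~\ref{thm:loss}, $\Lss$ is bounded by an absolute constant on all their finite subclasses. A measure of the stated kind would be bounded on these subclasses, and hence on the classes themselves. But $\Lss$ is unbounded on them.
\end{proof}

\end{document}
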